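\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,microtype}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\cU}{\mathcal U}
\newcommand{\xiB}{\widehat\xi_{B,K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}

\title{Pairwise Maxima: An Elementary Proof of the\\ BRACE Variance Continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blockwise rank estimator BRACE of Ngou, Li, Lin and Cai has asymptotic variance equal to the efficiency bound for Chatterjee's correlation plus a term inversely proportional to the number of comparisons per observation.
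We give a short, self-contained proof of this variance formula and its central limit theorems.
The estimator depends on the integral of the empirical response distribution function against the empirical law of within-block pairwise maxima.
That law is dominated by twice the empirical response law, whatever the block size, so the error from using ranks is controlled by binomial moments.
The rest is the expansion of one inner product.
The proof needs neither atomless conditional laws nor the supremum-norm assumption of the original theorem, and it yields a necessary and sufficient condition for the stated normal limits.
\end{abstract}

\section{Introduction}
Chatterjee's correlation quantifies how nearly a response $Y$ is determined by a predictor $X$ \citep{dette2013,chatterjee2021}. When the margins are continuous, it equals
\[
\xi=6\int\Var\{\Pp(Y\le t\mid X)\}\,dF_Y(t).
\]
Chatterjee estimated $\xi$ from the response ranks of observations adjacent in the order of $X$. The BRACE estimator $\xiB$ of \citet{ngou2026} uses all pairs in consecutive blocks of size $K$. Their main theorem (Theorem~3 there) states that, under a fixed alternative, $\xiB$ is asymptotically normal with
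\[
n\Var(\xiB)=\sigma_{\rm eff}^2+\frac{18\nu}{K-1}+o(1),
\]
where $\sigma_{\rm eff}^2$ is the efficiency bound and $\nu$ is the variance of a degenerate pair kernel.

The main difficulty is that each rank depends on the whole sample, while the number of pairs containing an observation may diverge. We handle it with one observation: the pairwise maxima have an empirical law $Q$ that puts mass at most $2/n$ on each response, for every $K$. A moving average and two binomial moments then linearize the ranks (Lemma~\ref{lem:rank}). The remaining statistic is an average of inner products, and expanding them gives both variance components and the bias (Lemma~\ref{lem:pair}). We use no limit theorem beyond the law of large numbers and the central limit theorem for independent variables.

Three lines of earlier work bear on the argument. The first concerns the adjacent statistic under dependence. \citet{linhan2022} combined a H\'ajek representation with normal approximation under local dependence. \citet{kroll2024} used process convergence and V-statistics, and \citet{chhaibi2026} used martingales and a chaining argument for tightness. We take two ideas from \citet{chhaibi2026}: writing the statistic through pairwise maxima, and separating the conditional mean given the predictors from the conditionally centred part. Those papers treat one neighbour per observation. Our proof covers growing blocks, and it requires no convergence of processes and no normal approximation for dependent variables.

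A second line concerns additional comparisons and efficiency. Several neighbours were used by \citet{linhan2023} for testing and by \citet{kleinrochet2024} for Sobol indices. Degree-balanced comparison graphs for testing are studied in the preprint \citet{boundary2026}. The efficient influence function of $\xi$ is due to \citet{klein2025}, and \citet{dettehan2026} attain the bound with cross-fitted one-step estimators.

A third line is the classical theory of rank statistics. Splitting an integral of one empirical distribution function against another into linear terms and a cross term goes back to \citet{chernoff1958}. Partial integration is a standard tool in that theory; see \citet{denker1985} and \citet[Lemma~20.10]{vdv1998}. Lemma~\ref{lem:rank} is a mean-square bound of this type that needs no rate of convergence for $Q$.

The closest work is \citet{ngou2026}, to whom the estimator, the theorem and the form of the $L_2$ expansion are due. Their paper presents its argument in outline, and we know of no other proof for the block estimator. The outline takes Hoeffding projections of the pair kernel and of its interaction with the empirical ranks, and recombines them through a second formula for the influence function. It assumes atomless conditional laws and a supremum-norm condition for the rank remainder. Our route avoids the projection of the rank interaction, the second formula and both assumptions. None of their results is used below.

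\section{Blockwise ranks and pairwise maxima}
\label{sec:method}
We observe $n$ independent copies of $(X,Y)$, whose margins are continuous. Then $U=F_X(X)$ and $V=F_Y(Y)$ are uniform on $[0,1]$. Put
\[
G_u(t)=\Pp(V\le t\mid U=u),\qquad H(t)=\E\{G_U(t)^2\},\qquad \eta=\int_0^1H(t)\,dt.
\]
Because $\E G_U(t)=t$, we have $\xi=6\eta-2$. The function $H$ is the distribution function of the maximum of two conditionally independent copies of $V$ given $U$. It is continuous, since each copy is uniform. We use the same symbol for a law and its distribution function, and integrals without limits are over $[0,1]$.

As in \citet{ngou2026}, $n=mK$ with $K\ge2$. Label the sample so that $U_1<\cdots<U_n$, and write $\cU=\sigma(U_1,\ldots,U_n)$ and $G_i=G_{U_i}$. Given $\cU$, the $V_i$ are independent with distribution functions $G_i$. A sum $\sum_i f(U_i,V_i)$ is unaffected by the labelling, so it remains a sum of iid terms.

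Divide $1,\ldots,n$ into $m$ consecutive blocks of size $K$. Write $i\sim j$ for distinct indices in one block, and let $\av$ denote the average over the $M=n(K-1)/2$ unordered pairs $i\sim j$. Every index belongs to $K-1$ pairs, so
\begin{equation}
\av(x_i+x_j)=\frac2n\sum_{i=1}^nx_i
\qquad\text{for all }x_1,\ldots,x_n.
\label{eq:balance}
\end{equation}
Let $F_n$ be the empirical distribution function of the $V_i$, so that $R_i=nF_n(V_i)$ are the response ranks. The BRACE estimator is
\[
\xiB=1-\frac3{n+1}\av|R_i-R_j|.
\]

Set $I_i(t)=1(V_i\le t)$, and define the empirical law of the pairwise maxima by
\[
Q(t)=\av 1\{\max(V_i,V_j)\le t\}=\av I_i(t)I_j(t).
\]
Each $V_i$ is the maximum of at most $K-1$ pairs, and $(K-1)/M=2/n$. Hence
\begin{equation}
dQ\le2\,dF_n.
\label{eq:domination}
\end{equation}
Moreover, $|R_i-R_j|=2\max(R_i,R_j)-(R_i+R_j)$, and $\av(R_i+R_j)=n+1$ by \eqref{eq:balance}. Therefore
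\[
\xiB=4-\frac{6n}{n+1}\int F_n\,dQ.
\]
Define the cross term $\rho=\int\{F_n(t)-t\}\,d(Q-H)(t)$. Fubini's theorem gives
\[
\int F_n\,dQ=\int t\,dQ(t)+\int\{F_n(t)-t\}\,dH(t)+\rho
=1-\int Q(t)\,dt-\frac1n\sum_{i=1}^n\{H(V_i)-\eta\}+\rho.
\]
Combining the last two displays with $\xi=6\eta-2$, we obtain
\begin{equation}
\xiB-\xi=6\Bigl\{\int Q(t)\,dt-\eta\Bigr\}+\frac6n\sum_{i=1}^n\{H(V_i)-\eta\}-6\rho+O(n^{-1}),
\label{eq:split}
\end{equation}
where the final term lies between $0$ and $6/n$.

\section{Fixed-alternative efficiency}
\label{sec:fixed}
We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm in $L_2([0,1])$ or $L_2([0,1]^2)$, and $\|Z\|_2=(\E Z^2)^{1/2}$ for a random variable $Z$. The variation of the conditional law within blocks is measured by
\[
B=B_{n,K}=\av\|G_i-G_j\|^2.
\]
\begin{condition}[Block regularity]
\label{cond:main}
The block sizes $K=K_n$ satisfy $K/n\to0$ and $\sqrt n\,\|B_{n,K}\|_2\to0$.
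\end{condition}
\citet{ngou2026} assume Condition~\ref{cond:main}, and also that the $G_u$ are atomless and that $\E\Delta_{n,K}\to0$, where $\Delta_{n,K}=\av\sup_t|G_i(t)-G_j(t)|^2$.

The two variance components are defined as in their paper. For independent $Z_1,Z_2\sim G_u$, let $q(u,v)=\E|v-Z_2|$, $g(u)=\E|Z_1-Z_2|$, and
\[
r_u(v,w)=|v-w|-q(u,v)-q(u,w)+g(u),\qquad
\nu(u)=\E r_u(Z_1,Z_2)^2,\qquad \nu=\E\nu(U).
\]
With $J(u,v)=\int_v^1G_u(t)\,dt$ and $a(u)=\|G_u\|^2$, let
\[
\psi(u,v)=6\{2J(u,v)-a(u)+H(v)-2\eta\},\qquad \sigma_{\rm eff}^2=\E\psi(U,V)^2.
\]
The function $\psi$ is bounded. It has mean zero because $\E J(U,V)=\E a(U)=\E H(V)=\eta$. The following fact, due to \citet{klein2025}, serves only to interpret $\sigma_{\rm eff}^2$. We include the short calculation for completeness.

\begin{proposition}[Efficiency bound]
\label{prop:eif}
In the nonparametric model, $\psi$ is the canonical gradient of $\xi$, so $\sigma_{\rm eff}^2$ is the efficiency bound.
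\end{proposition}
\begin{proof}
Take the usual submodels $dP_\epsilon=(1+\epsilon s)\,dP$, with $s=s(U,V)$ bounded and centred. Their scores are dense among the centred square-integrable functions. Uniformly in $u$ and $t$, the conditional distribution function under $P_\epsilon$ is
\[
G^\epsilon_u(t)=G_u(t)+\epsilon\,\E[\{1(V\le t)-G_u(t)\}s\mid U=u]+O(\epsilon^2).
\]
Also $\xi(P_\epsilon)=6\int\E_\epsilon\{G^\epsilon_U(t)^2\}\,dF_\epsilon(t)-2$, where $F_\epsilon$ is the law of $V$ under $P_\epsilon$. Differentiating at $\epsilon=0$ in the law of $U$, in $G^\epsilon$ and in $F_\epsilon$ gives $6\E[\{a+2(J-a)+H\}s]=\E(\psi s)$.
\end{proof}

\begin{theorem}[Variance continuum]
\label{thm:main}
Suppose that the margins are continuous and Condition~\ref{cond:main} holds. Then
\begin{equation}
n\Var(\widehat\xi_{B,K_n})=\sigma_{\rm eff}^2+\frac{18\nu}{K_n-1}+o(1).
\label{eq:continuum}
\end{equation}
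If also $K_n\to K_0\in\{2,3,\ldots\}\cup\{\infty\}$, then
\begin{equation}
\sqrt n\,(\widehat\xi_{B,K_n}-\xi)\Rightarrow N\Bigl(0,\ \sigma_{\rm eff}^2+\frac{18\nu}{K_0-1}\Bigr).
\label{eq:clt}
\end{equation}
For $K_0=\infty$, the limiting variance is the efficiency bound $\sigma_{\rm eff}^2$.
\end{theorem}
Theorem~\ref{thm:main} contains Theorem~3 of \citet{ngou2026}. Its proof treats the two unresolved terms of \eqref{eq:split} in turn, first $\rho$ and then $\int Q(t)\,dt$.

\subsection{The rank remainder}
The term $\rho$ integrates the empirical process against $Q-H$. We split that process into a moving average and a residual. The first part is small because $Q$ is close to $H$, and the second because of \eqref{eq:domination}.

\begin{lemma}[Rank remainder]
\label{lem:rank}
For every $h\in(0,1]$,
\[
\sqrt n\,\|\rho\|_2\le3h^{1/2}+h^{-1}(m^{-1/2}+\E B)^{1/4}.
\]
In particular, $\sqrt n\,\|\rho\|_2\to0$ whenever $K/n\to0$ and $\E B\to0$.
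\end{lemma}
\begin{proof}
Given $\cU$, the variable $Q(t)$ is the average of $m$ independent block averages with values in $[0,1]$. By \eqref{eq:balance}, its conditional mean is
\[
\av G_i(t)G_j(t)=\frac1n\sum_{i=1}^nG_i(t)^2-\frac12\av\{G_i(t)-G_j(t)\}^2.
\]
The first term on the right is an average of $n$ iid variables in $[0,1]$ with mean $H(t)$. Hence
\begin{equation}
\varepsilon:=\E\int|Q-H|\,dt\le\frac1{2\sqrt m}+\frac1{2\sqrt n}+\frac{\E B}2\le m^{-1/2}+\E B.
\label{eq:consistency}
\end{equation}

Let $\alpha(t)=\sqrt n\{F_n(t)-t\}$ on $[0,1]$, let $\alpha(t)=0$ for $t>1$, and put $\delta_s(t)=\alpha(t+s)-\alpha(t)$. For $t\in[0,1]$ and $s>0$,
\[
\delta_s(t)=\frac{N-np}{\sqrt n},\qquad N=\#\{k:t<V_k\le t+s\},\qquad p=\min(s,1-t).
\]
For fixed $t$, the count $N$ is binomial$(n,p)$. Thus $\E\delta_s(t)^2\le s$ and $\E\delta_s(t)^4\le3p^2(1-p)^2+p(1-p)/n\le1$. If $t$ is instead the first response of the unsorted sample, then $N$ is binomial$(n-1,p)$ given $t$, and its mean squared distance from $np$ is $(n-1)p(1-p)+p^2\le ns$. By exchangeability, $\E\int\delta_s^2\,dF_n\le s$. Jensen's inequality and \eqref{eq:domination} now give
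\begin{equation}
\Bigl\|\int\delta_s\,d(Q-H)\Bigr\|_2
\le\Bigl(2\E\int\delta_s^2\,dF_n\Bigr)^{1/2}+\Bigl(\E\int\delta_s^2\,dH\Bigr)^{1/2}\le3s^{1/2}.
\label{eq:residual}
\end{equation}

The moving average $\bar\alpha(t)=h^{-1}\int_t^{t+h}\alpha(x)\,dx$ is Lipschitz, with derivative $\delta_h/h$ almost everywhere, and $\alpha=\bar\alpha-h^{-1}\int_0^h\delta_s\,ds$. Integrate $\bar\alpha$ by parts against $Q-H$. There is no boundary term, since $Q$ and $H$ both have mass one. This yields
\[
\sqrt n\,\rho=\int\alpha\,d(Q-H)
=-\frac1h\int\delta_h\,(Q-H)\,dt-\frac1h\int_0^h\Bigl\{\int\delta_s\,d(Q-H)\Bigr\}ds.
\]
By \eqref{eq:residual} and Minkowski's inequality, the second term has $L_2$ norm at most $3h^{1/2}$. For the first, the Cauchy--Schwarz inequality and $|Q-H|\le1$ give
\[
\E\Bigl\{\int\delta_h\,(Q-H)\,dt\Bigr\}^2
\le\Bigl(\E\int\delta_h^4\,dt\Bigr)^{1/2}\Bigl\{\E\int(Q-H)^4\,dt\Bigr\}^{1/2}\le\varepsilon^{1/2}.
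\]
Together with \eqref{eq:consistency}, this proves the bound. For the last assertion, let $n\to\infty$ and then $h\to0$.
\end{proof}

\subsection{The pair average}
We next expand $\int Q(t)\,dt=\av\ip{I_i}{I_j}$. Define
\[
e_i=I_i-G_i,\qquad W=\av\ip{e_i}{e_j},\qquad L=\av\ip{e_i-e_j}{G_i-G_j}.
\]
Given $\cU$, the functions $e_i$ are independent and centred, and $\|e_i\|\le1$. In particular, $\ip{e_i}{e_j}$ has conditional mean zero if either $V_i$ or $V_j$ alone is integrated out. Consequently, given $\cU$, the summands of $W$ are centred, mutually uncorrelated, and uncorrelated with every bounded function of a single $(U_k,V_k)$.

\begin{lemma}[Pair decomposition]
\label{lem:pair}
We have
\begin{equation}
\int Q(t)\,dt=\frac1n\sum_{i=1}^n\{2J(U_i,V_i)-a(U_i)\}+W-\frac B2-L.
\label{eq:pair}
\end{equation}
Here $n\E L^2\le4\E B$ and, for some $\cU$-measurable $D$ with $0\le D\le8B$,
\begin{equation}
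36n\,\E(W^2\mid\cU)=\frac{18}{K-1}\Bigl\{\frac1n\sum_{i=1}^n\nu(U_i)-D\Bigr\}.
\label{eq:W}
\end{equation}
\end{lemma}
\begin{proof}
Put $\phi_i=2J(U_i,V_i)-a(U_i)=\|G_i\|^2+2\ip{G_i}{e_i}$. Substituting $I_i=G_i+e_i$ shows that
\[
\ip{I_i}{I_j}=\tfrac12(\phi_i+\phi_j)+\ip{e_i}{e_j}-\tfrac12\|G_i-G_j\|^2-\ip{e_i-e_j}{G_i-G_j}.
\]
Averaging and using \eqref{eq:balance} gives \eqref{eq:pair}.

Next, $L=M^{-1}\sum_i\ip{e_i}{\sum_{j\sim i}(G_i-G_j)}$ is a sum of conditionally independent centred terms. By the Cauchy--Schwarz inequality,
\[
\E(L^2\mid\cU)\le\frac{K-1}{M^2}\sum_i\sum_{j\sim i}\|G_i-G_j\|^2=\frac{4B}n.
\]

It remains to compute the variance of $W$. Fix $u$, and write $f_v=1(v\le\cdot)-G_u$ and $c=\E\|f_Z\|^2$ for $Z\sim G_u$. Since $|v-w|=\|f_v-f_w\|^2$ and $\E f_Z=0$, we have $q(u,v)=\|f_v\|^2+c$ and $g(u)=2c$. Thus $r_u(v,w)=-2\ip{f_v}{f_w}$. The covariance function of $f_Z$ is symmetric, with
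\[
C_u(s,t)=G_u(s)\{1-G_u(t)\}\qquad(s\le t).
\]
Write $C_i=C_{U_i}$. By independence and Fubini's theorem,
\[
\nu(u)=4\|C_u\|^2,\qquad \E\{\ip{e_i}{e_j}^2\mid\cU\}=\ip{C_i}{C_j}.
\]
The summands of $W$ are conditionally uncorrelated, so \eqref{eq:balance} gives
\[
M\,\E(W^2\mid\cU)=\av\ip{C_i}{C_j}=\frac1{4n}\sum_{i=1}^n\nu(U_i)-\frac12\av\|C_i-C_j\|^2.
\]
This is \eqref{eq:W} with $D=2\av\|C_i-C_j\|^2$. Finally, $|C_i-C_j|(s,t)\le|G_i-G_j|(s)+|G_i-G_j|(t)$. Hence $\|C_i-C_j\|^2\le4\|G_i-G_j\|^2$ and $D\le8B$.
\end{proof}

\subsection{Variance and normal limit}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Until the last paragraph we use only $K/n\to0$ and $\E B\to0$, both of which follow from Condition~\ref{cond:main}. Define
\[
S_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(U_i,V_i)+6\sqrt n\,W.
\]
Insert \eqref{eq:pair} into \eqref{eq:split}. By Lemmas~\ref{lem:rank} and~\ref{lem:pair},
\begin{equation}
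\bigl\|\sqrt n\,(\xiB-\xi+3B)-S_n\bigr\|_2\le6\sqrt n\,(\|\rho\|_2+\|L\|_2)+\frac6{\sqrt n}\to0.
\label{eq:expansion}
\end{equation}
The two parts of $S_n$ are centred and orthogonal, so \eqref{eq:W} gives
\begin{equation}
\Var(S_n)=\sigma_{\rm eff}^2+\frac{18(\nu-\E D)}{K-1}=\sigma_{\rm eff}^2+\frac{18\nu}{K-1}+o(1).
\label{eq:varS}
\end{equation}

We now show that $S_n$ has the limit in \eqref{eq:clt}. If $K\to\infty$, then $\sqrt n\,\|W\|_2\to0$ by \eqref{eq:W}, and the ordinary central limit theorem applies. Otherwise $K=K_0$ for large $n$. Let $\mu(U)$ and $\tau(U)$ be the conditional mean and variance of $\psi(U,V)$ given $U$, and write
\[
S_n=A_n+T_n,\qquad A_n=\frac1{\sqrt n}\sum_{i=1}^n\mu(U_i).
\]
Given $\cU$, the variable $T_n$ is a sum of $m$ independent centred terms, one for each block, each bounded by a constant times $n^{-1/2}$. By orthogonality, \eqref{eq:W} and the law of large numbers, its conditional variance satisfies
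\[
s_n^2=\frac1n\sum_{i=1}^n\tau(U_i)+36n\,\E(W^2\mid\cU)\ \to_p\ s^2:=\E\tau(U)+\frac{18\nu}{K_0-1}.
\]
Fix $z\in\mathbb R$. By Taylor's formula, the conditional characteristic function of each block term at $z$ differs from that of a centred normal variable with the same variance by $O(n^{-3/2})$, with a nonrandom constant. All these factors have modulus at most one, so
\[
\E(e^{\mathrm izT_n}\mid\cU)=e^{-z^2s_n^2/2}+O(n^{-1/2}).
\]
Since $A_n$ is $\cU$-measurable and $A_n\Rightarrow N\{0,\Var\mu(U)\}$, bounded convergence gives
\[
\E e^{\mathrm izS_n}=e^{-z^2s^2/2}\,\E e^{\mathrm izA_n}+o(1)\to e^{-z^2\{s^2+\Var\mu(U)\}/2}.
\]
This is the required limit, because $\E\tau(U)+\Var\mu(U)=\sigma_{\rm eff}^2$. The argument also covers zero variances.

Finally, $\sqrt n\,\|B\|_2\to0$ by Condition~\ref{cond:main}, so \eqref{eq:expansion} shows that $\|\sqrt n(\xiB-\xi)-S_n\|_2\to0$. The normal limit \eqref{eq:clt} follows. The variances in \eqref{eq:varS} are bounded, so \eqref{eq:continuum} follows as well.
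\end{proof}

\section{General conditional laws}
\label{sec:general}
The rate in Condition~\ref{cond:main} was used only to discard $3B$. The weaker requirement $\E B\to0$ holds automatically, by the approximation argument familiar from local averaging \citep{stone1977}. This identifies exactly when \eqref{eq:clt} is valid.

\begin{proposition}[Exact condition for the normal limit]
\label{prop:iff}
Suppose only that the margins are continuous and $K_n/n\to0$. Then $\E B_{n,K_n}\to0$ and \eqref{eq:expansion} holds. If also $K_n\to K_0\le\infty$, then \eqref{eq:clt} holds if and only if $\sqrt n\,B_{n,K_n}\to_p0$.
\end{proposition}
\begin{proof}
Fix $\gamma>0$. Choose a polynomial $p_u(t)$ in $(u,t)$ with $\E\|G_U-p_U\|^2\le\gamma$, and choose $c$ with $\|p_u-p_{u'}\|^2\le c|u-u'|$ for $u,u'\in[0,1]$. The ranges of $U$ over the $m$ blocks sum to at most one, so $\av|U_i-U_j|\le1/m$. The triangle inequality and \eqref{eq:balance} give $\E B\le6\gamma+3c/m$. Hence $\E B\to0$.

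The proof of Theorem~\ref{thm:main} now gives \eqref{eq:expansion}. When $K_n\to K_0$, it also shows that $Z_n+3\sqrt nB$ has the limit in \eqref{eq:clt}, where $Z_n=\sqrt n(\xiB-\xi)$. This proves sufficiency. Conversely, suppose that $Z_n$ has the same limit. The nonnegative variable $\arctan(Z_n+3\sqrt nB)-\arctan Z_n$ then has mean tending to zero. Both arguments are tight, so $\sqrt nB\to_p0$.
\end{proof}

The assumptions we have removed exclude simple models. Let $X$ be uniform on $[0,1]$, and let $Y$ equal $X$ with probability $1/2$ and an independent uniform variable otherwise. Then $G_u(t)=\{t+1(u\le t)\}/2$ has an atom, and $\Delta_{n,K}=1/4$ for all $n$. On the other hand, $B=\av|U_i-U_j|/4\le K/(4n)$, so Theorem~\ref{thm:main} applies whenever $K=o(\sqrt n)$.

\section{Discussion}
The proof rests on the fact that every observation enters the same number of comparisons. This gives the representation by pairwise maxima, turns pair averages into iid sums through \eqref{eq:balance}, and yields the domination \eqref{eq:domination} that controls the ranks uniformly in $K$. The influence function, the excess variance $18\nu/(K-1)$ and the bias $-3B$ can then be read from \eqref{eq:split} and \eqref{eq:pair}.

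We have treated the fixed-alternative theorem of \citet{ngou2026}. Their variance estimator, and their null limit at the finer scale $\{n(K-1)\}^{-1/2}$ for diverging $K$, are separate results that we do not address.

\end{document}
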